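# Robin coefficients which oscillate along the interface. Sharp exponents for overlapping Robin-Schwarz algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

For the operator $-\Delta+\eta$ on two half-pipes with a small overlap $L$, the best constant Robin coefficient has a convergence factor of the form $1-cL^{1/3}$. We show that a coefficient with an oscillating imaginary part gives $1-cL^{1/5}$ in the same algorithm, and that a cycle of $m$ such coefficients gives $1-cL^{1/(4m+1)}$. The coefficients are explicit. When the cost is the sum of the norms of the powers of the iteration operator, these exponents are optimal among all bounded coefficients with nonnegative real part. For the same cost, a single coefficient confined to a sector of opening less than $\pi$, containing $\mathbb R_+$ and lying in the right half-plane, cannot improve on $1/3$.

MSC: 65N55; 41A50; 47A10; 49M27

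Keywords: Domain decomposition; Schwarz algorithms; Variable complex Robin coefficients; Optimal control.

## 1 Introduction

In the Robin-Schwarz algorithm of P.-L. Lions [14], the subdomains exchange the quantity $\partial_{\mathbf n}w+\ell w$. For $-\Delta+\eta$ in a pipe $\mathbb R\times D$, with $D=\prod_{j=1}^d(0,b_j)$, and for a constant $\ell$, one subdomain solve multiplies the error at frequency $k$ by

$$\frac{\ell-\omega(k)}{\ell+\omega(k)}\,e^{-L\omega(k)},\qquad \omega(k)=\sqrt{k^2+\eta}.\tag{1.1}$$

Minimizing the largest modulus of (1.1) is a homographic best approximation problem [10, 2]. Delourme and Halpern [5] treated it for complex $\eta$ and $\ell$. They proved that the optimal $\ell$ is unique, and that the optimal factor is at a distance of order $L^{1/3}$ from $1$.

The equation has constant coefficients and the interface is flat, so a constant $\ell$ seems the natural choice. We ask whether it is still the best one when $\ell$ may be any complex function on the interface. The answer is no, and the exponent itself changes.

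Throughout the paper, $D$ and $\eta$ are fixed, with $\operatorname{Im}\eta>0$ or $\eta\in[0,+\infty)$, and $L$ tends to $0$. A coefficient $\ell\in L^\infty(D)$ is *admissible* if $\operatorname{Re}\ell\ge0$. We allow $m$ admissible coefficients $\ell_1,\dots,\ell_m$, used cyclically in the successive solves. The algorithm of [5] has $m=1$, and the two-sided algorithm has $m=2$. Let $T$ be the operator which propagates the error through one cycle. With the energy norm of Section 2, we minimize

$$\mathcal N(\ell_1,\dots,\ell_m)=\sum_{n\ge0}\|T^n\|.\tag{1.2}$$

For one constant coefficient, $\mathcal N=1/(1-\delta)$, where $\delta$ is the largest modulus of (1.1) over the frequencies of $D$. Thus (1.2) extends the min-max problem of [5].

Let $k_{\min}$ be the lowest frequency, $\omega_{\min}=\omega(k_{\min})$ and $\theta_{\min}=\operatorname{Arg}\omega_{\min}$. Define $\gamma\ge0$ and $a>0$ by

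$$\frac{2\gamma^{3/2}}{1+3\gamma}=\tan\theta_{\min},\qquad a=\frac{\operatorname{Re}\omega_{\min}}{1+3\gamma}.\tag{1.3}$$

The first fraction increases from $0$ to $+\infty$, so $\gamma$ is well defined. For real $\eta$, $\gamma=0$ and $a=\omega_{\min}$. We prove four results.

### 1.A Operational formula: one coefficient.

Choose $\kappa\in\frac{\pi}{b_1}\mathbb N$ with $\kappa\sim2(49a)^{1/5}L^{-4/5}$, and

$$\ell(y)=\frac{8a\gamma}{L\kappa}+\frac i7\,L\kappa^2\cos(\kappa y_1).\tag{1.4}$$

Then the spectral radius of $T$ is $1-(49aL)^{1/5}(1+o(1))$, and $\mathcal N\le CL^{-1/5}$.

### 1.B Operational formulas: cycles.

For every fixed $m$, the explicit coefficients (3.2) give $\mathcal N\le CL^{-1/(4m+1)}$. For $m=2$, the convergence factor per solve is $1-(49aL)^{1/9}(1+o(1))$.

### 1.C Optimality.

For every fixed $m$, all admissible coefficients satisfy $\mathcal N\ge cL^{-1/(4m+1)}$. The constant does not depend on their size or regularity.

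### 1.D The whole half-plane is needed.

Let $\Sigma$ be a fixed closed sector of opening less than $\pi$, with $\mathbb R_+\subset\Sigma\subset\{\operatorname{Re}z\ge0\}$. For $m=1$, the infimum of $\mathcal N$ over the coefficients with values in $\Sigma$ is of exact order $L^{-1/3}$.

Property 1.D covers the nonnegative coefficients, and those with values in the quarter plane used in [5]. In particular, for a real equation the gain cannot be obtained with a real admissible coefficient.

The mechanism is simplest for real $\eta$. Then (1.4) is purely imaginary, and the Robin condition absorbs no energy. It acts as a diffraction grating, which rotates each low mode into the modes of frequency close to $\kappa$. The overlap damps these by $e^{-L\kappa}$. When the rotation is fast enough, the damping is shared, and the low mode decays like $e^{-L\kappa/2}$.

The best earlier closed formulas that we know for this setting are those of Gander [10] and of Dolean, Gander and Kyriakis [7, Theorems 3.1 and 4.1]. The table gives the leading term of one minus the convergence factor per solve, for real $\eta$ and half-pipes.

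| Condition | One-sided | Two-sided |
|---|---|---|
| Constant Robin [10, 7] | $(16\,\omega_{\min}L)^{1/3}$ | $(16\,\omega_{\min}L)^{1/5}$ |
| Oscillating Robin (this paper) | $(49\,\omega_{\min}L)^{1/5}$ | $(49\,\omega_{\min}L)^{1/9}$ |
| Ventcel [10, 7] | $(256\,\omega_{\min}L)^{1/5}$ | $(256\,\omega_{\min}L)^{1/9}$ |

Conditions without any tangential derivative therefore reach the exponents of the second order Ventcel conditions, with a smaller constant.

Cycles of constant coefficients were used without overlap in [9]. Variable coefficients were already allowed in [14]. They have been used to follow a heterogeneous medium [11, 12], and have been optimized numerically [16]. A convergence theory for non-self-adjoint impedances is given in [3]. We have found no earlier use of oscillations to improve the exponent, and no lower bound such as 1.C or 1.D.

Several ideas come from other subjects. Acceleration by a conservative perturbation is known for Markov chains [6] and for diffusion in a flow [4]. The $2\times2$ systems of Section 3 are those of the heavy ball method [15], and the even-odd argument of Lemma 3.3 is in the spirit of Young's theory of relaxation [18]. We pass from resolvents to powers by the Gearhart-Prüss argument, see [13]. Lemma 4.3 belongs to the family of inequalities described in [8].

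Section 2 defines the iteration operator. Section 3 proves 1.A and 1.B, and Section 4 proves 1.D and 1.C. Section 5 applies the results to optimal control, and Section 6 lists what is left open.

## 2 Definition and well-posedness of the algorithm

### 2.1 The alternate algorithm with variable coefficients

We solve $-\Delta w+\eta w=g$ in $\Omega=\mathbb R\times D$, with $w=0$ on $\partial\Omega$. The subdomains are $\Omega_1=(-\infty,L)\times D$ and $\Omega_2=(0,+\infty)\times D$, with interfaces $\Gamma_1=\{L\}\times D$ and $\Gamma_2=\{0\}\times D$. Set $\ell_{n+m}=\ell_n$. With $j=1$ for odd $n$ and $j=2$ for even $n$, the $n$-th solve is

$$\begin{aligned}&-\Delta w^n+\eta w^n=g\ \text{ in }\Omega_j,\qquad w^n=0\ \text{ on }\partial\Omega_j\cap\partial\Omega,\\ &(\partial_{\mathbf n}+\ell_n)w^n=(\partial_{\mathbf n}+\ell_n)w^{n-1}\ \text{ on }\Gamma_j .\end{aligned}\tag{2.1}$$

### 2.2 The series expansion and the iteration operator

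Expand functions on $D$ in the normalized modes proportional to $\prod_j\sin(\xi_jy_j)$, where $\xi_j\in\frac\pi{b_j}\mathbb N^*$. The frequency of a mode is $k=|\xi|$. For $k\ge k_{\min}$,

$$ck\le\operatorname{Re}\omega(k)\le|\omega(k)|\le Ck,\qquad \omega(k)=k+\mathcal O(k^{-1}),\qquad 0\le\operatorname{Arg}\omega(k)\le Ck^{-2}.\tag{2.2}$$

Moreover $\operatorname{Re}\omega$ is increasing, and $\operatorname{Im}\omega\ge0$ is nonincreasing. Let $S$ be the multiplier by $\omega(|\xi|)$, and let $E=e^{-LS}$. The trace space $H$ and its dual $H'$ have the norms

$$\|u\|^2=\sum_\xi|\omega(|\xi|)|\,|\hat u(\xi)|^2,\qquad \|f\|_*^2=\sum_\xi|\omega(|\xi|)|^{-1}|\hat f(\xi)|^2 .$$

The decaying solution of the homogeneous equation in a half-pipe with trace $u$ is $e^{-|x|S}u$. Its $H^1$ norm is equivalent to $\|u\|$.

**Theorem 2.1.** *For admissible $\ell$, the operator $S+\ell:H\to H'$ is invertible, with a bound on the inverse which is independent of $\ell$. The problems (2.1) are well-posed. For $n\ge2$, the traces $u^n$ of the errors on the interfaces satisfy $u^n=R(\ell_n)Eu^{n-1}$, where*

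$$R(\ell)=(S+\ell)^{-1}(\ell-S)=I-2(S+\ell)^{-1}S=-I+2(S+\ell)^{-1}\ell .\tag{2.3}$$

*Proof.* By (2.2), $\operatorname{Re}\langle(S+\ell)u,u\rangle\ge c\|u\|^2$, and the Lax-Milgram theorem applies. After subtraction of the solution with zero Dirichlet data, (2.1) is an equation for the trace, with operator $S+\ell$. For the errors, this equation reads $(S+\ell_n)u^n=(\ell_n-S)Eu^{n-1}$. □

We write $R_j=R(\ell_j)$ and $T=R_mE\cdots R_1E$. The $R_j$ are uniformly bounded, $\|E\|\le1$, and $T$ is compact.

If $S$ is replaced by another multiplier $S'$ of the same kind, the new operator $R'$ satisfies

$$R-R'=-(S+\ell)^{-1}(S-S')(I+R').\tag{2.4}$$

For $S'=|S|$, the operator $R'$ is a contraction in $H$. Indeed it is unitarily equivalent to $(Z+I)^{-1}(Z-I)$, where $Z=|S|^{-1/2}\ell|S|^{-1/2}$ is accretive. These facts hold as well when $\ell$ is any bounded accretive operator on $L^2(D)$.

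### 2.3 Notations

The $L^2$ norm is $\|\cdot\|_0$. The constants $c,C>0$ may depend on $D$, $\eta$, $m$ and $\Sigma$, but not on $L$ or on the coefficients. We write $f\approx g$ when $cg\le f\le Cg$, and $f\sim g$ when $f/g\to1$. By the Neumann series,

$$\|u\|\le\mathcal N\,\|(I\pm T)u\|\qquad\text{whenever }\mathcal N<\infty .\tag{2.5}$$

*Remark 2.1.* For real $\eta$, $T$ is a contraction. Then $\mathcal N$ is within a factor $2$ of the first $n$ such that $\|T^n\|\le1/2$.

## 3 Convergence with oscillating coefficients

Choose $\kappa\in\frac\pi{b_1}\mathbb N$ such that

$$\varepsilon:=\frac{mL\kappa}2\sim4\Big(\frac{49\,m\,a\,L}{1024}\Big)^{\frac1{4m+1}},\tag{3.1}$$

and define

$$\beta_j=(-1)^{j-1}\,\frac{2\varepsilon\kappa}7\Big(\frac\varepsilon4\Big)^{2j-2},\qquad p=\frac{4a\gamma}\varepsilon,\qquad \ell_j=\begin{cases}i\beta_j\cos(\kappa y_1),&j<m,\\ p+i\beta_m\cos(\kappa y_1),&j=m.\end{cases}\tag{3.2}$$

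For $m=1$ this is (1.4). It follows from (3.1) and (3.2) that

$$\kappa\approx\varepsilon^{-4m},\qquad \beta_{j+1}=-\frac{\varepsilon^2}{16}\beta_j,\qquad \beta_m^2\sim\frac{8a\kappa}{\varepsilon^2}.\tag{3.3}$$

**Theorem 3.1.** *With the coefficients (3.2), the spectral radius of $T$ is $1-\varepsilon+o(\varepsilon)$. For every $\zeta\in(0,1)$ there is $C_\zeta$ such that, for $L$ small enough,*

$$\|T^n\|\le C_\zeta(1-\zeta\varepsilon)^n\qquad\text{for all }n\ge0 .$$

Properties 1.A and 1.B follow at once.

### 3.1 Reduction to chains of modes

For each $\xi$ with $|\xi|<\kappa/2$, call *chain* the closed span of the modes

$$\sin((\xi_1+n\kappa)y_1)\prod_{j\ge2}\sin(\xi_jy_j),\qquad n\in\mathbb Z .$$

The chains are mutually orthogonal. They are invariant under $S$, $E$ and multiplication by $\cos(\kappa y_1)$, and so is the orthogonal complement of their sum. In this complement all frequencies are at least $\kappa/2$. There (2.2) and (2.4) give $\|R_j\|\le1+\mathcal O(\kappa^{-2})$, and hence

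$$\|T\|\le1-\varepsilon+o(\varepsilon)\quad\text{on the complement of the chains.}\tag{3.4}$$

Fix a chain, and let $\omega_n$ be the value of $\omega$ on its $n$-th mode. For $n\neq0$, $|\omega_n|\approx|n|\kappa$. We make two simplifications on the modes $n\ne0$: we replace $\omega_n$ by $|\omega_n|$, and we drop the constant $p$. By (2.4) and the resolvent identity, this changes $R_j$ and $E$ by $\mathcal O(\kappa^{-2}+p/\kappa+L/\kappa)=o(\varepsilon)$, uniformly over the chains. Such errors do not affect the estimates below.

The map $S^{1/2}$ identifies the chain isometrically with $\ell^2(\mathbb Z)$, with basis $(e_n)$. In this representation,

$$R_j=I-2G_j,\qquad G_j=(I+z_je_0e_0^T+i\beta_jB)^{-1},\qquad \|G_j\|\le C .$$

Here $z_j=0$ for $j<m$ and $z_m=p/\omega_0$. The matrix $B$ is symmetric and tridiagonal, with zero diagonal and $B_{n,n+1}=\frac12\omega_n^{-1/2}\omega_{n+1}^{-1/2}$.

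Let $f$ be the real unit vector proportional to $\omega_1^{-1/2}e_1+\omega_{-1}^{-1/2}e_{-1}$. Let $P$ be the orthogonal projection on $V=\operatorname{span}(e_0,f)$, and $Q=I-P$. Then

$$\beta_jB=x_jF+\beta_jB',\qquad F=e_0f^T+fe_0^T,\qquad x_j=\tfrac12\beta_j\,\omega_0^{-1/2}(\omega_1^{-1}+\omega_{-1}^{-1})^{1/2},$$

where $B'$ is real symmetric and $\|B'\|\le C/\kappa$. By (3.3),

$$\|\beta_jB'\|\le C\varepsilon^{2j-1},\qquad |x_j|\ge|x_m|\approx\varepsilon^{-1}|\omega_0|^{-1/2},\qquad |z_j|\le C|x_j| .$$

Denote by $G_j^0$ and $R_j^0$ the operators obtained by deleting $B'$. The operator $G_j^0$ is the identity on $V^\perp$, and in the basis $(e_0,f)$,

$$G_j^0|_V=\frac1{1+z_j+x_j^2}\begin{pmatrix}1&-ix_j\\-ix_j&1+z_j\end{pmatrix},\qquad \|G_j^0|_V\|\le\frac C{1+|x_j|}.\tag{3.5}$$

The bound holds because $z_j$ and $x_j^2$ are nonnegative multiples of $1/\omega_0$, and $\operatorname{Arg}\omega_0\le\theta_{\min}<\pi/2$.

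**Lemma 3.2.** *Uniformly over the chains,*

$$\|P(R_j-R_j^0)\|+\|(R_j-R_j^0)P\|\le\frac{C\varepsilon^{2j-1}}{1+|x_j|},\qquad \|QR_jQ\|\le1+C\varepsilon^2,\tag{3.6}$$

$$\|R_j\|\le1+C\varepsilon|\omega_0|^{-3/2}.\tag{3.7}$$

*Proof.* We have $G_j-G_j^0=-i\beta_jG_j^0B'G_j=-i\beta_jG_jB'G_j^0$. With (3.5), this gives the first estimate. It also gives $QR_jQ=-Q+2i\beta_jQB'Q+\mathcal O(\varepsilon^2)$. The second estimate follows, since $B'$ is self-adjoint.

For (3.7), apply (2.4) with $S'=|S|$, which now differs from $S$ on the mode $0$ only. This yields $\|R_j\|\le1+C|\omega_0|^{-2}\|G_je_0\|$. By (3.5) and (3.6), $\|G_je_0\|\le C/|x_j|\le C\varepsilon|\omega_0|^{1/2}$. □

### 3.2 A tridiagonal eigenvalue problem

The next lemma handles the chains whose lowest frequency is comparable to $\kappa$. It explains the factor $1/7$ in (3.2).

**Lemma 3.3.** *Let $t_n=\sqrt{(n+s_1)^2+s_2^2}$, with $0\le s_1\le\frac12$ and $0<t_0\le\frac12$. Let $\mathcal D=\operatorname{diag}(t_n)$. Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J_{n,n+1}=\frac17(t_nt_{n+1})^{-1/2}$. Then every eigenvalue $\vartheta$ of $\mathcal D+iJ$ in $\ell^2(\mathbb Z)$ satisfies $\operatorname{Re}\vartheta\ge\frac12$.*

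*Proof.* Let $w$ be an eigenvector, with parts $w_e$ and $w_o$ on the even and odd indices. Pair the equation with $w_e$, then with $w_o$, and take imaginary parts:

$$\operatorname{Im}\vartheta\,\|w_e\|^2=\operatorname{Re}\langle Jw_o,w_e\rangle=\operatorname{Im}\vartheta\,\|w_o\|^2 .$$

If $\vartheta$ is not real, the two parts have the same norm. Now $t_n\ge s_1$ for even $n$, and $t_n\ge1-s_1$ for odd $n$. Hence $\operatorname{Re}\vartheta=\langle\mathcal Dw,w\rangle/\|w\|^2\ge\frac12$.

Suppose that $\vartheta$ is real and $\vartheta<\frac12$. Then $\rho_n=t_n-\vartheta$ is positive for $n\ne0$, and $\sum_n\rho_n|w_n|^2=0$. Thus $w_0\neq0$, and with the normalization $w_0=1$,

$$\vartheta-t_0=\sum_{n\ne0}\rho_n|w_n|^2\ge0 .$$

Row $1$ of the equation and the Cauchy-Schwarz inequality give

$$J_{01}^2\le\big(\rho_1+J_{12}^2/\rho_2\big)\big(\rho_1|w_1|^2+\rho_2|w_2|^2\big).$$

Row $-1$ gives the symmetric inequality. Set $\sigma=1/49$, and note that $t_{\pm2}\rho_{\pm2}\ge3/2$, $t_1^2+t_{-1}^2=2+2t_0^2$ and $t_1+t_{-1}\ge2$. We obtain

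$$t_0(\vartheta-t_0)\ge\sum_\pm\frac{\sigma}{t_{\pm1}\rho_{\pm1}+2\sigma/3}\ge\frac{4\sigma}{2+2t_0^2-2\vartheta+4\sigma/3}.$$

The product $(\vartheta-t_0)(2+2t_0^2-2\vartheta+4\sigma/3)$ increases with $\vartheta$ for $\vartheta\le\frac12$. On $[0,\frac12]$ we have $t(\frac12-t)\le\frac1{16}$ and $t^3(\frac12-t)\le\frac{27}{4096}$. Therefore

$$4\sigma\le t_0(\tfrac12-t_0)(1+2t_0^2+\tfrac43\sigma)\le\frac1{16}+\frac{27}{2048}+\frac\sigma{12}.$$

This is false, since the left side exceeds $0.081$ and the right side is less than $0.078$. □

### 3.3 The resolvent estimate

**Proposition 3.4.** *Let $\zeta\in(0,1)$. There is $c_\zeta>0$ such that, for $L$ small enough,*

$$\|(T-\lambda)u\|\ge c_\zeta\,\varepsilon\|u\|\qquad\text{for all }u\in H\text{ and }|\lambda|\ge1-\zeta\varepsilon .$$

*Proof.* By (3.4), it suffices to prove this uniformly over the chains. If it fails, there is a sequence $L\to0$, with chains, unit vectors $u$ and numbers $\lambda$, such that

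$$(T-\lambda)u=o(\varepsilon),\qquad |\lambda|\ge1-\zeta\varepsilon .\tag{3.8}$$

We pass to subsequences freely. There are three cases: $\omega_0$ is constant; $\omega_0\to\infty$ with $\omega_0/\kappa\to0$; or $\omega_0/\kappa$ has a nonzero limit.

In the first two cases, $\omega_{\pm1}\sim\kappa$ and $\min_{n\ne0}\omega_n\sim\kappa$. Consequently

$$E=\Big(I-\frac{2\varepsilon}mff^T\Big)\Big|_V\oplus QEQ+o(\varepsilon),\qquad \|QEQ\|\le1-\frac{2\varepsilon}m+o(\varepsilon),$$

$$x_m^2\sim\frac{4a}{\varepsilon^2\omega_0},\qquad z_m=(\gamma\varepsilon+o(\varepsilon))x_m^2,\qquad |x_1|\approx\varepsilon\Big(\frac\kappa{|\omega_0|}\Big)^{1/2}.\tag{3.9}$$

If moreover $x_1\to\infty$, then (3.6) shows that $R_j=R_j^0|_V\oplus QR_jQ+o(\varepsilon)$ for every $j$. In two of the situations below, we shall deduce that

$$T=\pm(I-\varepsilon M)\oplus T'+o(\varepsilon),\qquad \|T'\|\le1-2\varepsilon+o(\varepsilon),\tag{3.10}$$

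where $M$ is a fixed $2\times2$ matrix whose eigenvalues have real part at least $1$.

This contradicts (3.8). Indeed (3.8) and (3.10) force $Qu\to0$. Then $(1\mp\lambda)/\varepsilon$ tends to an eigenvalue of $M$, so that $|\lambda|\le1-\varepsilon+o(\varepsilon)$.

**Case 1: $\omega_0$ is constant.** All the $x_j$ tend to infinity. By (3.5) and (3.9), on $V$,

$$R_j^0=I+o(\varepsilon)\quad(j<m),\qquad R_m^0=I+\frac{2i}{x_m}F-2\gamma\varepsilon ff^T+o(\varepsilon).$$

Hence (3.10) holds, with the sign $+$ and

$$M=\begin{pmatrix}0&-iq\\-iq&2+2\gamma\end{pmatrix},\qquad q^2=\frac{\omega_0}a .$$

The eigenvalues of $M$ are $1+\gamma\pm\sqrt{(1+\gamma)^2-\omega_0/a}$. By (1.3),

$$(1+\gamma)^2-\frac{\omega_{\min}}a=(\gamma-i\sqrt\gamma)^2 .\tag{3.11}$$

The real part of $\sqrt z$ is a nondecreasing function of $\operatorname{Re}z$ and of $|\operatorname{Im}z|$. For $z=(1+\gamma)^2-\omega(k)/a$, both quantities are nonincreasing in $k$. The square root therefore has real part at most $\gamma$, and both eigenvalues have real part at least $1$.

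**Case 2: $\omega_0\to\infty$ and $\omega_0/\kappa\to0$.** The arguments of the $x_j$ tend to $0$ modulo $\pi$. On $V$, set $\mathcal R(x)=I-2(I+ixF)^{-1}$. By (3.5) and the resolvent identity,

$$R_j^0|_V=\mathcal R(x_j)+\mathcal O\big(|z_j|(1+|x_j|)^{-2}\big).$$

By (3.9) the remainder is $\mathcal O(\varepsilon)$, and it is $o(\varepsilon)$ if $x_m\to0$.

The matrix $\mathcal R(x)$ has the orthonormal eigenvectors $f_\pm=(e_0\pm f)/\sqrt2$. Its eigenvalues are $r(x)^{\pm1}$, where $r(x)=(ix-1)/(ix+1)$. Put $\Lambda=\prod_jr(x_j)$.

*(a) Suppose that $|\Lambda-\Lambda^{-1}|/\varepsilon\to\infty$.* Let $u^0=u$ and $u^j=R_jEu^{j-1}$. By (3.6),

$$Pu^j=\mathcal R(x_j)Pu^{j-1}+\mathcal O(\varepsilon).$$

With (3.8), this gives $(\Lambda^{\pm1}-\lambda)\langle u,f_\pm\rangle=\mathcal O(\varepsilon)$. One of the two components $\langle u,f_\pm\rangle$ must then tend to $0$, and so does the same component of every $u^j$. It follows that $|\langle u^j,e_0\rangle|^2\le\frac12\|u^j\|^2+o(1)$.

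On the modes $n\ne0$, $E$ multiplies the squared norm by at most $1-4\varepsilon/m+o(\varepsilon)$. Hence

$$\|Eu^j\|^2\le(1-2\varepsilon/m)\|u^j\|^2+o(\varepsilon).$$

By (3.7), $\|R_j\|\le1+o(\varepsilon)$. Therefore $\|Tu\|^2\le1-2\varepsilon+o(\varepsilon)$, which contradicts (3.8).

*(b) Suppose that $\Lambda-\Lambda^{-1}=\mathcal O(\varepsilon)$.* Since $x_{j+1}=-\varepsilon^2x_j/16$, at most one $x_j$ has a finite nonzero limit. That limit would be real, and $\Lambda$ would not tend to $\pm1$. So there is $s\in\{0,\dots,m\}$ such that $x_j\to\infty$ for $j\le s$ and $x_j\to0$ for $j>s$.

We have $r(x)=1+2i/x+\mathcal O(x^{-2})$ at infinity, and $r(x)=-(1-2ix+\mathcal O(x^2))$ at $0$. Thus

$$\Lambda=\pm\big(1+i\varphi(1+o(1))\big),\qquad \varphi=\frac2{x_s}-2x_{s+1},$$

where the undefined term is omitted if $s=0$ or $s=m$. When both terms are present they do not cancel, because the $\beta_j$ have alternating signs.

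By (3.9), $\varphi/\varepsilon$ is unbounded if $s=0$ or $s=m$. Hence $1\le s<m$, and

$$\frac\varphi\varepsilon=\frac2{\varepsilon x_s}+\frac{\varepsilon x_s}8 .$$

This quantity is bounded, so $\varepsilon x_s$ has a real nonzero limit. Then $\varphi/\varepsilon$ tends to a real number $q$ with $|q|\ge1$.

Now $x_1\to\infty$ and $x_m\to0$. Expanding the matrices $\mathcal R(x_j)$ gives (3.10) with

$$M=\begin{pmatrix}0&-iq\\-iq&2\end{pmatrix}.$$

The eigenvalues of $M$ are $1\pm i\sqrt{q^2-1}$, and their real part is $1$.

**Case 3: $\omega_0/\kappa$ has a nonzero limit.** Then $\omega_n/\kappa\to t_n$, with $t_n$ as in Lemma 3.3. We have $z_m=o(\varepsilon)$ and $\beta_jB=o(\varepsilon)$ for $j\ge2$. Also $\beta_1B=\varepsilon J+o(\varepsilon)$ in norm, because the entries of $\kappa B$ are uniformly $\mathcal O(1/(1+|n|))$.

Since $J$ is compact and $E\to I$ strongly,

$$(-1)^mT=E^{m-1}(I-2i\varepsilon J)E+o(\varepsilon)=I-2\varepsilon(\mathcal D_L+iJ)+o(\varepsilon),$$

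where $\mathcal D_L=(I-|E|^m)/(2\varepsilon)$. This matrix is diagonal and satisfies $0\le\mathcal D_L\le1/(2\varepsilon)$. Its $n$-th entry tends to $t_n$, and is at least $c\min(|n|,1/\varepsilon)$.

Write $(-1)^m\lambda=1-2\varepsilon\vartheta$, so that $(\mathcal D_L+iJ-\vartheta)u\to0$. Pairing with $u$ gives

$$\operatorname{Im}\vartheta=\mathcal O(1),\qquad \operatorname{Re}\vartheta=\langle\mathcal D_Lu,u\rangle+o(1).$$

In particular $1-2\varepsilon\operatorname{Re}\vartheta\ge-o(\varepsilon)$. The lower bound on $|\lambda|$ then implies $\operatorname{Re}\vartheta\le\zeta/2+o(1)$.

Thus $\langle\mathcal D_Lu,u\rangle$ is bounded, and a subsequence of the $u$ converges in $\ell^2(\mathbb Z)$. The limit is an eigenvector of $\mathcal D+iJ$, whose eigenvalue has real part at most $\zeta/2$. This contradicts Lemma 3.3. □

### 3.4 Proof of Theorem 3.1

Let $U=T/(1-\zeta\varepsilon)$. By (3.4) and (3.7), $\|U\|\le e^{C_0\varepsilon}$ for some $C_0>0$. Since $U$ is compact, Proposition 3.4 shows that its spectrum lies in the open unit disk, and that $\|(\lambda-U)^{-1}\|\le C_\zeta/\varepsilon$ for $|\lambda|=1$.

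Put $\varrho=e^{2C_0\varepsilon}$. The resolvent identity gives

$$\|(\lambda-U)^{-1}u\|\le C_\zeta\|(\varrho\lambda-U)^{-1}u\|\qquad\text{for }|\lambda|=1 .$$

Parseval's formula on the two circles then yields

$$\sum_{n\geq 0}\|U^nu\|^2\le C_\zeta\sum_{n\ge0}\varrho^{-2n}\|U^nu\|^2\le\frac{C_\zeta}\varepsilon\|u\|^2 .$$

For $0\le j\le\min(n,1/\varepsilon)$ we have $\|U^nu\|\le e^{C_0}\|U^{n-j}u\|$. If $n\le1/\varepsilon$, take $j=n$. Otherwise, sum the squares over $j$. In both cases $\|U^n\|\le C_\zeta$.

This proves the bound on the powers of $T$. Since $\zeta$ is arbitrary, the spectral radius is at most $1-\varepsilon+o(\varepsilon)$.

For the reverse inequality, consider the chain of the lowest mode. By Case 1,

$$\frac{I-T}\varepsilon=M\oplus\frac{I-T'}\varepsilon+o(1).$$

By (3.11), $1+i\sqrt\gamma$ is an eigenvalue of $M$. On any small circle around this point, the resolvent of the direct sum is bounded uniformly in $L$. The corresponding Riesz projection therefore remains nonzero under the perturbation. Hence $T$ has an eigenvalue $1-\varepsilon(1+i\sqrt\gamma)+o(\varepsilon)$. □

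## 4 Lower bounds

### 4.1 Coefficients with values in a sector

**Theorem 4.1.** *Let $m=1$, and let $\Sigma$ be as in 1.D. For small $L$, the infimum of $\mathcal N(\ell)$ over the bounded coefficients with values in $\Sigma$ is of exact order $L^{-1/3}$.*

*Proof.* For the constant $\ell=L^{-1/3}$, one minus the modulus of (1.1) is at least

$$c\min(k/\ell,\ell/k)+c\min(1,Lk)\ge cL^{1/3}.$$

This gives the upper bound.

For the lower bound, set $A_+=S\coth(LS/2)$ and $A_-=S\tanh(LS/2)$. Then

$$(S+\ell)(I\mp T)=(A_\pm+\ell)(I\mp E).\tag{4.1}$$

Let $X$ be the multiplier by $k$, and define $X_\pm$ like $A_\pm$, with $X$ in place of $S$. The functions $\sqrt z\coth(\sqrt z/2)$ and $\sqrt z\tanh(\sqrt z/2)$ are holomorphic within distance $1$ of $\mathbb R_+$, with bounded derivatives. Hence the symbols of $A_\pm$ and $X_\pm$ differ by $\mathcal O(L)$. Moreover

$$X_+\ge\max(2/L,X),\qquad cLX\le X_-\le\min(X,LX^2/2).$$

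The opening of $\Sigma$ is less than $\pi$. After multiplication by a fixed number of modulus one, the forms of $A_++\ell$ and $X_-+\ell$ therefore have real parts which dominate those of $X_++|\ell|$ and $X_-+|\ell|$ respectively, up to a constant factor.

Let $e$ be the normalized lowest mode, and let $A_{\min}$ be the eigenvalue of $A_+$ on $e$. By the Lax-Milgram theorem on $e^\perp$, there is $W=e+W'$, with $W'\perp e$, such that $(A_++\ell)W$ is a multiple of $e$. Pairing with $W$ gives

$$(A_++\ell)W=(A_{\min}+\Theta)e,\qquad \Theta=\langle A_+W',W'\rangle+\int\ell|W|^2 .$$

Here $A_{\min}+\Theta\neq0$, and $|\Theta|\ge c\mathcal E$, where $\mathcal E=\langle X_+W',W'\rangle+\int|\ell||W|^2$.

**Case 1: $\mathcal E\ge L^{-1/3}$.** Define $u$ by

$$(I-E)u=e-\frac{A_{\min}-\omega_{\min}}{A_{\min}+\Theta}\,W .$$

By (4.1), $(I-T)u=e$. Since $|A_{\min}|\approx1/L$,

$$|\langle u,e\rangle|=\frac{|\Theta+\omega_{\min}|}{|1-e^{-L\omega_{\min}}|\,|A_{\min}+\Theta|}\ge\frac{c|\Theta|}{1+L|\Theta|}\ge cL^{-1/3}.$$

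We conclude by (2.5).

**Case 2: $\mathcal E<L^{-1/3}$.** Choose $K\in\frac\pi{b_1}\mathbb N$ with $K\sim L^{-2/3}$, and let $v_0=W\cos(Ky_1)$. We have $\|e\cos(Ky_1)\|^2\approx K$, while

$$\|W'\cos(Ky_1)\|^2\le C(\|W'\|^2+K\|W'\|_0^2)\le C\mathcal E .$$

Hence $\|v_0\|^2\ge cK$. Put $q(v)=\langle X_-v,v\rangle+\int|\ell||v|^2$. Then

$$q(v_0)\le C(LK^2+\mathcal E)\le CL^{1/3}\|v_0\|^2 .$$

Solve $(X_-+\ell)v=Xv_0$. Pairing with $v$ gives $q(v)\le C\|v_0\|\|v\|$. Pairing with $v_0$ gives $\|v_0\|^2\le Cq(v)^{1/2}q(v_0)^{1/2}$. These three inequalities imply $\|v_0\|\le CL^{1/3}\|v\|$.

Finally, let $u=(I+E)^{-1}v$, so that $\|v\|\le2\|u\|$. By (4.1),

$$\|(I+T)u\|\le C(\|v_0\|+L\|v\|)\le CL^{1/3}\|u\|,$$

and (2.5) applies again. □

### 4.2 Arbitrary admissible coefficients

**Theorem 4.2.** *For every $m\ge1$ there is $c>0$ such that, for small $L$ and all admissible $\ell_1,\dots,\ell_m$,*

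$$\mathcal N(\ell_1,\dots,\ell_m)\ge cL^{-1/(4m+1)}.$$

We shall find a wave packet on which each coefficient acts almost as a Dirichlet condition ($R_j=I$) or almost as a Neumann condition ($R_j=-I$). Its position and its scale are selected by induction on the coefficients.

Extend the $\ell_j$ evenly to the torus $\mathbb T=\prod_j\mathbb R/2b_j\mathbb Z$, with normalized measure. Let $e_\xi=e^{i\xi\cdot y}$ denote the characters, and $[\xi]=\max(|\xi|,k_{\min})$. Extend $S$ as the multiplier by $\omega([\xi])$, and extend the norms accordingly. The bounds of Theorem 2.1 still hold. All the operators commute with the reflections $y_j\mapsto-y_j$, and the original problem is the restriction to the functions which are odd in each variable.

Fix a large constant $K_0$. For $K\ge K_0$, introduce the norms

$$\|v\|_{K,\pm}^2=\sum_\xi(1+[\xi]/K)^{\pm1}|\hat v(\xi)|^2 .$$

They are dual to each other, and $\|v\|_{K,+}\le C(\|v\|_0+\|\nabla v\|_0/K)$. If $|\phi|+|\nabla\phi|/K\le C$, multiplication by $\phi$ is bounded for both norms, uniformly in $K$. This follows by interpolation between $L^2$ and $H^1$, and by duality.

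With $|y-z|$ the distance on $\mathbb T$, set

$$\chi_{K,z}(y)=K^{d/2}(1+K|y-z|)^{-d-2}.$$

Then $\|\chi_{K,z}\|_0\approx1$ and $|\nabla\chi_{K,z}|\le CK\chi_{K,z}$. The quantity

$$\Phi_{\ell,K}(z)=\inf_{V\in H}\Big(\|V-\chi_{K,z}\|_{K,+}^2+\|\ell V/K\|_{K,-}^2\Big)^{1/2}$$

is continuous in $z$. It is small when $\ell$ acts as a Neumann condition near $z$, at the scale $1/K$.

**Lemma 4.3.** *For every $\ell\in L^\infty(\mathbb T)$ and $v\in H$,*

$$\|\Phi_{\ell,K}\,v\|_0^2\le C\big(\|v\|^2/K+\|\ell v/K\|_{K,-}^2\big).$$

*Proof.* Where $v(z)\ne0$, choose $V=\chi_{K,z}v/v(z)$. This gives

$$|v(z)|^2\Phi_{\ell,K}(z)^2\le\|\chi_{K,z}(v-v(z))\|_{K,+}^2+\|\chi_{K,z}\,\ell v/K\|_{K,-}^2 .$$

Write $\chi=\chi_{K,0}$. Translate $y$ by $z$, and integrate in $z$ by Parseval's formula. The right side becomes

$$\sum_\xi|\hat v(\xi)|^2\|\chi(e_\xi-1)\|_{K,+}^2+K^{-2}\sum_\xi|\widehat{\ell v}(\xi)|^2\|\chi e_\xi\|_{K,-}^2 .$$

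Since $[\,\cdot\,]$ is even and subadditive, $\|\chi e_\xi\|_{K,\pm}^2\le C(1+[\xi]/K)^{\pm1}$. This bounds the second sum. It also gives $\|\chi(e_\xi-1)\|_{K,+}^2\le C|\xi|/K$ for $|\xi|\ge K$.

For $|\xi|\le K$, the bound $|e_\xi-1|\le|\xi||y|$ and the $H^1$ estimate give $\|\chi(e_\xi-1)\|_{K,+}\le C|\xi|/K$. This completes the bound on the first sum. □

**Proposition 4.4.** *Let $\ell_1,\dots,\ell_m$ be admissible, and let $\tau_0>0$ be smaller than a constant depending only on $D$, $\eta$ and $m$. There exist $K\le K_0\tau_0^{-4m}$, a function $u\neq0$ with frequencies in $(K,2K)^d$, and signs $\sigma_j$, such that*

$$\|R_ju-\sigma_ju\|\le C\tau_0\|u\|,\qquad j=1,\dots,m .$$

*Proof.* Call *state* a quadruple $(\mathcal J,K,z,\tau)$, with $\mathcal J\subset\{1,\dots,m\}$ and $0<\tau\le1$, such that

$$\Phi_{\ell_i,K}(z)\le\tau\qquad\text{for all }i\in\mathcal J .$$

We start from $(\emptyset,K_0,0,\tau_0)$. A constant $A\ge1$ will be fixed in Step 3, and the constants $C$ in Steps 1 to 3 do not depend on it. Given a state, write $\chi=\chi_{K,z}$ and $\psi=K^{-d/2}\chi\le1$.

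**Step 1: a packet for which the coefficients of $\mathcal J$ are almost Neumann.** For $i\in\mathcal J$, choose $V_i$ with

$$\|V_i-\chi\|_{K,+}\le2\tau,\qquad \|\ell_iV_i/K\|_{K,-}\le2\tau .$$

Fix $m+1$ nonzero functions $g_n\in C_c^\infty((1,2)^d)$ with disjoint supports. Consider the space spanned by the packets

$$K^{-d/2}\sum_\xi g_n(\xi/K)\,e^{i\xi\cdot(y-z)} .$$

For $K_0$ large, these packets are orthogonal, and their $L^2$ norms are of order $1$. Any $u$ in this space with $\|u\|_0=1$ satisfies $\|u\|^2\approx K$. By Poisson's summation formula, it also satisfies

$$|u|+|\nabla u|/K+|Su|/K\le C\psi\chi .\tag{4.2}$$

The space has dimension $m+1$. We can therefore choose such a $u$ so that, with $\phi=u/\chi$,

$$\int\ell_iV_i\phi=0\qquad\text{for all }i\in\mathcal J .$$

By (4.2), $|\phi|+|\nabla\phi|/K\le C\psi$. Put $v_i=\phi V_i$ and $F_i=\ell_iv_i$. The multiplier estimate gives

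$$\|v_i-u\|\le C\tau\sqrt K,\qquad \|F_i\|_{K,-}\le C\tau K .$$

For $|\xi|\le K$, the vanishing mean of $F_i$ gives

$$|\hat F_i(\xi)|\le\|\ell_iV_i\|_{K,-}\,\|\phi\,(e^{-i\xi\cdot(y-z)}-1)\|_{K,+}\le C\tau K^{-d/2}|\xi| .$$

We use this bound for $|\xi|\le K$, and the bound on $\|F_i\|_{K,-}$ for $|\xi|>K$. The result is $\|F_i\|_*\le C\tau\sqrt K$.

By (2.3), $(R_i+I)u=(R_i+I)(u-v_i)+2(S+\ell_i)^{-1}F_i$. Therefore

$$\|(R_i+I)u\|\le C\tau\|u\|,\qquad i\in\mathcal J .\tag{4.3}$$

**Step 2: the stopping test.** For $j\notin\mathcal J$, let

$$w_j=(S+\ell_j)^{-1}Su=\tfrac12(I-R_j)u .$$

If $\|w_j\|\le A\tau\sqrt K$ for every $j\notin\mathcal J$, we stop.

Otherwise choose $j$ for which this fails, and write $w=w_j$ and $t=\|w\|/\sqrt K$. Thus $A\tau<t\le C$. Set $\mathcal I=\int\chi\psi|w|$. Admissibility gives $c\|w\|^2\le\operatorname{Re}\langle Su,w\rangle$. By (4.2),

$$t^2\le C\mathcal I .\tag{4.4}$$

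Let $\bar w$ be the mean of $w$ with the weight $\chi^2$. Then $\|\psi\bar w\|_0\le C\mathcal I$. The triangle inequality for the distance gives $\psi(y)^2\chi(y')^2\le CK^{-1}|y-y'|^{-d-1}$. By Jensen's inequality,

$$\|\psi(w-\bar w)\|_0^2\le\frac CK\iint\frac{|w(y)-w(y')|^2}{|y-y'|^{d+1}}\,dy\,dy'\le Ct^2 .$$

With (4.4) and $t\le C$, we obtain

$$\|\psi w\|_0\le C(t+\mathcal I)\le C\mathcal I/t .\tag{4.5}$$

**Step 3: the next state.** Let $K'=K\tau^{-4}$. For $i\in\mathcal J\cup\{j\}$, let $\mathcal B_i$ be the set where $\Phi_{\ell_i,K'}>A\tau$. We show that these sets do not cover $\mathbb T$.

Let $i\in\mathcal J$. For every $F$ we have $\|F/K'\|_{K',-}^2\le\tau^4\|F/K\|_{K,-}^2$. Lemma 4.3 at the scale $K'$ then gives $\|\Phi_{\ell_i,K'}V_i\|_0\le C\tau^2$. Hence

$$\|\chi\|_{L^2(\mathcal B_i)}\le\|\chi-V_i\|_0+\|V_i\|_{L^2(\mathcal B_i)}\le C\tau .$$

By (4.5),

$$\int_{\mathcal B_i}\chi\psi|w|\le C\tau\,\mathcal I/t\le C\mathcal I/A .$$

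For the index $j$, we use $\ell_jw=Su-Sw$. We have $\|Su/K'\|_{K',-}\le C\tau^4$ and $\|Sw/K'\|_{K',-}\le C\tau^2t$. Lemma 4.3 gives

$$\|\Phi_{\ell_j,K'}w\|_0\le C(\tau^2t+\tau^4)\le C\tau^2t .$$

By (4.4),

$$\int_{\mathcal B_j}\chi\psi|w|\le C\|w\|_{L^2(\mathcal B_j)}\le C\tau t/A\le C\mathcal I/A .$$

Since $\mathcal I>0$, we can fix $A$, depending only on $D$, $\eta$ and $m$, so that the sum of these integrals is less than $\mathcal I$. Some point $z'$ then lies outside all the $\mathcal B_i$. Provided $A\tau\le1$, the quadruple $(\mathcal J\cup\{j\},K',z',A\tau)$ is a state.

**Step 4: conclusion.** Suppose $\tau_0\le A^{-m}$. Each new state has one more index, so the process stops after at most $m$ changes of state. At that point $\tau\le A^m\tau_0$ and $K\le K_0\tau_0^{-4m}$. The result follows from (4.3), with $\sigma_i=-1$ for $i\in\mathcal J$, and from the stopping test, with $\sigma_j=1$ for $j\notin\mathcal J$. □

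*Proof of Theorem 4.2.* Apply Proposition 4.4 with $\tau_0=L^{1/(4m+1)}$. The localization of the frequencies gives

$$\|(E-I)u\|\le CLK\|u\|\le C\tau_0\|u\| .$$

All the factors of $T$ are uniformly bounded. With $\sigma=\prod_j\sigma_j$, we obtain $\|(T-\sigma)u\|\le C\tau_0\|u\|$.

The orthogonal projection on the odd functions commutes with $T$. It multiplies the norm of $u$ by $2^{-d/2}$, because the frequencies of $u$ lie in the open positive orthant. We conclude by (2.5). □

## 5 Application to the optimal control problem

Consider the distributed control of the Poisson equation in the pipe, with a fixed cost parameter $\nu>0$. The state $\mathsf y$ and the adjoint state $\mathsf p$ vanish on $\partial\Omega$, and satisfy

$$-\Delta\mathsf y=f-\mathsf p/\nu,\qquad -\Delta\mathsf p=\mathsf y-\mathsf y_d .$$

Following Benamou [1], set $w=\mathsf y-i\mathsf p/\sqrt\nu$. This function solves $-\Delta w+\eta w=f+i\mathsf y_d/\sqrt\nu$, with $\eta=i/\sqrt\nu$. Constant transmission coefficients for this system are optimized in [5, 17].

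With the coefficient (1.4), the subdomains exchange the two real quantities

$$\partial_{\mathbf n}\mathsf y+p\,\mathsf y+\frac{\beta_1}{\sqrt\nu}\cos(\kappa y_1)\,\mathsf p,\qquad \partial_{\mathbf n}\mathsf p+p\,\mathsf p-\sqrt\nu\,\beta_1\cos(\kappa y_1)\,\mathsf y .$$

Only the weight of the coupling between the state and the adjoint state oscillates.

Here $\theta_{\min}<\pi/4$. By (1.3), $\gamma<3$ and $a>\operatorname{Re}\omega_{\min}/10$. Theorem 3.1 gives the factor $1-(49aL)^{1/5}(1+o(1))$, in place of the factor $1-cL^{1/3}$ of [5]. By Theorem 4.2, no single admissible coefficient gives a better order for $\mathcal N$.

## 6 Extensions

Our results concern the continuous algorithm on two half-pipes. The period of the oscillation is of order $L^{4m/(4m+1)}$, which is much larger than $L$. Any mesh which resolves the overlap therefore resolves the coefficient. We have not analyzed the discrete algorithm or other geometries, and we report no computations.

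The overlap is essential to the construction. For $L=0$ and real $\eta$, a purely imaginary coefficient makes $T$ unitary.

The lower bounds concern $\mathcal N$. They exclude any estimate $\|T^n\|\le M\delta^n$ with a better exponent and with $M$ independent of $L$. They do not bound the spectral radius alone, and they leave open the case where $\operatorname{Re}\ell$ takes negative values. Finally, only the exponents are proved to be optimal. The best constant in 1.A, and the profile which attains it, remain to be found.

## References

[1] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33:2401–2416, 1996.

[2] D. Bennequin, M. J. Gander, and L. Halpern. A homographic best approximation problem with application to optimized Schwarz waveform relaxation. *Math. Comp.*, 78:185–223, 2009.

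[3] X. Claeys. Non-self adjoint impedance in Generalized Optimized Schwarz Methods. arXiv:2108.03652.

[4] P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168:643–674, 2008.

[5] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to Optimized Robin-Schwarz algorithms, and optimal control problems. hal-02554807v1, 2020.

[6] P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10:726–752, 2000.

[7] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754.

[8] C. Fefferman. The uncertainty principle. *Bull. Amer. Math. Soc.*, 9:129–206, 1983.

[9] M. J. Gander and G. H. Golub. A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on $h$. In *Proceedings of the 14th International Conference on Domain Decomposition Methods*, 2003.

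[10] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44:699–731, 2006.

[11] M. J. Gander and Y. Xu. Optimized Schwarz methods for model problems with continuously variable coefficients. *SIAM J. Sci. Comput.*, 38, 2016.

[12] Y. Gu and F. Kwok. On the choice of Robin parameters for the optimized Schwarz method for domains with non-conforming heterogeneities. *J. Sci. Comput.*, 2021.

[13] B. Helffer and J. Sjöstrand. From resolvent bounds to semigroup bounds. arXiv:1001.4171.

[14] P.-L. Lions. On the Schwarz alternating method. III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[15] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[16] A. Taghibakhshi, N. Nytko, T. Zaman, S. MacLachlan, L. Olson, and M. West. Learning interface conditions in domain decomposition solvers. In *Advances in Neural Information Processing Systems 35*, 2022.

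[17] Y. Xu and X. Chen. Optimized Schwarz methods for the optimal control of systems governed by elliptic partial differential equations. *J. Sci. Comput.*, 79:1182–1213, 2019.

[18] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76:92–111, 1954.
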